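# Competing with the Bayes error under noisy corruptions by covariate shift adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-estimating batch normalization statistics on unlabeled corrupted images improves classifiers trained on clean images. Existing theory does not say how close this comes to what labels would allow, because noise cannot be inverted and aligned features need not have aligned classes. We prove such a guarantee. Suppose that independent feature channels with arbitrary distributions pass through unknown corruptions with monotone likelihood ratios. After matching the quantiles of each channel, *every* classifier errs at most as often as on clean data, plus a universal constant times the Bayes error of the corrupted domain. The constant does not depend on the task, the dimension or the severity. For Gaussian channels the method is batch norm adaptation, and the optimal constant is 2. Matching is essentially the only unsupervised method with such a guarantee, and its rank version competes with the minimax method at every batch size. The proof rests on a new sector inequality for totally positive doubly stochastic matrices.

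## 1 Introduction

Deep networks lose much of their accuracy when test images are noisy, blurred or compressed [1]. Schneider et al. [2] recovered a large part of this loss by replacing the batch normalization (BN) statistics of the training set with those of the corrupted images (see also [3, 4]). The mean corruption error of a ResNet-50 fell from 76.7% to 62.2%.

Their explanation is exact if the corruption shifts and rescales each channel, since normalization then inverts it. Most corruptions also destroy information, and normalization then returns features with the right statistics and the wrong values. Why should a classifier trained on clean data handle these well? And how much could a stronger adaptation method gain?

Domain adaptation theory leaves these questions open. Its basic bound contains the error of the best classifier *shared* by the two aligned domains [5]. This term can be large after perfect alignment, even when each domain is easy by itself [6]. For this reason, Burns and Steinhardt [7] judged the available justifications of feature alignment inadequate.

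We bound the effect of the shift by the Bayes error of the target domain alone, which is the error left after retraining with unlimited labels.

Our contributions are the following:

- We prove that, for independent channels and monotone corruptions, matching one-dimensional marginals aligns the *joint* law of features and labels up to a universal multiple of the target Bayes error.
- We obtain the optimal constant 2 for BN adaptation of Gaussian channels, and for monotone binary tasks with arbitrary channel distributions.
- We show that any unsupervised method with such a guarantee must make the same predictions, and we prove a minimax guarantee at every batch size.
- We characterize all corruptions of independent channels for which matching has a dimension-free guarantee, and show that neither independence nor monotonicity can simply be dropped.

## 2 Measuring adaptation against the supervised optimum

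Let $Z\in\mathbb R^d$ be the clean features entering a normalization layer, $Z'\in\mathbb R^d$ their corrupted version, and $Y$ a label from a finite set. We assume that $Y$ and $Z'$ are independent given $Z$. A *task* is any conditional law of $Y$ given $Z$. A *classifier* $f$ is any measurable map from features to labels, and stands for all later layers.

A correction turns $Z'$ into $\hat Z$. We compare three errors:

$$\varepsilon_s(f)=P(f(Z)\ne Y),\qquad \varepsilon_t(f)=P(f(\hat Z)\ne Y),\qquad \varepsilon^*=\inf_g P(g(Z')\ne Y).$$

No method that observes corrupted features can beat $\varepsilon^*$. We call a correction *$C$-competitive* if, for every task and every classifier,

$$\varepsilon_t(f)\le\varepsilon_s(f)+C\varepsilon^*.\tag{1}$$

Following [2], we distinguish *full adaptation*, where the law of $Z'$ is available, from *partial adaptation*, where we see a batch of $n$ independent samples.

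## 3 Matching channel statistics as a correction for noisy covariate shift

Fully adapting a BN layer amounts to feeding the unadapted layer the features

$$\hat Z_c=\mu_{s,c}+\frac{\sigma_{s,c}}{\sigma_{t,c}}\,(Z'_c-\mu_{t,c}),\tag{2}$$

where $s$ and $t$ mark the source and target statistics of channel $c$.

**Quantile matching.** Let $F_{s,c}$ and $F_{t,c}$ be the distribution functions of $Z_c$ and $Z'_c$. Using independent randomness, draw $U_c$ uniformly from $[F_{s,c}(Z_c-),F_{s,c}(Z_c)]$ and $V_c$ uniformly from $[F_{t,c}(Z'_c-),F_{t,c}(Z'_c)]$. Both are uniform on $[0,1]$, and almost surely $Z_c=F_{s,c}^{-1}(U_c)$ and $Z'_c=F_{t,c}^{-1}(V_c)$ [8]. Quantile matching is

$$\hat Z_c=F_{s,c}^{-1}(V_c).\tag{3}$$

For Gaussian marginals it equals (2).

**Rank matching.** For partial adaptation, let $R_c\in\{1,\dots,n\}$ be the rank of the test sample within channel $c$ of its batch, with ties broken at random. We apply (3) to a uniform point of $[(R_c-1)/n,R_c/n]$ in place of $V_c$.

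None of these rules estimates the noise, and in general no rule can. If $Z$ and $\xi$ are independent standard normal variables, then $Z'=\rho Z+\sqrt{1-\rho^2}\,\xi$ has the same law for every $\rho\in[0,1]$.

## 4 Theoretical Setup

**Definition 1 (Monotone corruption).** A law $P$ on $\mathbb R^2$ is *totally positive of order two* (TP2) if, for all intervals $A_1<A_2$ and $B_1<B_2$,

$$P(A_1\times B_2)\,P(A_2\times B_1)\le P(A_1\times B_1)\,P(A_2\times B_2).$$

We call $(Z,Z')$ a *monotone corruption of independent channels* if the pairs $(Z_c,Z'_c)$ are independent and each has a TP2 law.

**Models.** The clean channels may have different laws, including discrete, multimodal and heavy-tailed ones. We assume no margin, smoothness or capacity bound for the task or the classifier.

**Corruptions.** A pair is TP2 whenever $Z'_c$ given $Z_c$ has monotone likelihood ratios, whatever the law of $Z_c$. Examples are additive noise with a log-concave density, Poisson shot noise, and all nondecreasing maps, such as brightness and contrast changes, gamma curves, clipping and quantization. Compositions of these also qualify [9]. Each channel may be corrupted differently.

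The channels may be taken in any fixed basis. For stationary Gaussian images on a periodic grid, the real Fourier basis accommodates stationary Gaussian noise and every blur with a nonnegative transfer function.

## 5 Results

**Matching marginals aligns the labels.** We write TV for the total variation distance between laws.

**Theorem 1 (Oracle inequality for matching channel statistics).** *There is a universal constant $C\le 72\,000$ such that, for every monotone corruption of independent channels and every task, quantile matching satisfies*

$$\mathrm{TV}\big((\hat Z,Y),(Z,Y)\big)\le C\varepsilon^*.$$

*In particular, (1) holds for every classifier. One can take $C=2$ in each of the following cases:*

*(a) Every pair $(Z_c,Z'_c)$ is jointly Gaussian, with positive variances and nonnegative correlation. The correction is then BN adaptation.*

*(b) The label is binary, and $P(Y=1\mid Z=z)$ is nondecreasing in some coordinates and nonincreasing in the others.*

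*Proof:* See Appendix §B.1.

Case (b) includes all binary linear and logistic tasks. If $Y$ is a function of $Z$, every correction has distance at least $\varepsilon^*$. One correction that ignores the task is therefore within a constant factor of the best correction designed for it.

**The guarantee holds for every batch size.**

**Corollary 1 (Adapted networks).** *In the setting of Theorem 1, let a network classify one member of a batch of $n$ independent samples, using only the ranks within each channel. Its error on corrupted batches exceeds its error on clean batches of the same size by at most $C\varepsilon^*$.*

*In case (a), the bound $2\varepsilon^*$ holds for any network that begins by standardizing each channel with its batch mean and variance, for $n\ge2$. Later layers may be adapted in any way.*

*Proof:* See Appendix §B.1.

The price of a small batch can thus be measured on clean data. Up to a constant factor, this price is unavoidable. For strictly increasing functions $\tau_c$ on $(0,1)$, consider the corrupted features $(\tau_c(V_c))_{c\le d}$. These corruptions differ only in their response curves and share the Bayes error $\varepsilon^*$. Let

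$$\varepsilon^*_n=\inf_{\mathcal A}\ \sup_\tau\ P(\mathcal A\text{ misclassifies the first sample of the batch}).$$

Here $\mathcal A$ ranges over randomized methods that see $n$ unlabeled samples. They may know the entire law of $(Z,V,Y)$, including the noise, but not $\tau$.

**Theorem 2 (Minimax guarantee for partial adaptation).** *In the setting of Theorem 1, for every $n$, $\tau$ and $f$, rank matching satisfies $\varepsilon_t(f)\le\varepsilon_s(f)+C\varepsilon^*_n$ with $C\le72\,000$.*

*Proof:* See Appendix §B.2.

**No other unsupervised method has such a guarantee.**

**Proposition 1 (Uniqueness).** *Let the clean channels be independent with continuous laws, and let $Y=f(Z)$. Consider a method that knows $f$ and the laws of $Z$ and $Z'$. Suppose it has zero error on every monotone corruption with $\varepsilon^*=0$. Then on every monotone corruption with continuous marginals it predicts $f(\hat Z)$ almost surely. The same holds within the Gaussian class (a).*

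*Proof.* The features $(F_{t,c}^{-1}(F_{s,c}(Z_c)))_{c\le d}$ have the same law as $Z'$. They form a monotone corruption, affine in case (a), which (3) inverts exactly. On this corruption the method must predict $f(\hat Z)$, and it cannot tell the two corruptions apart. ∎

A refinement such as entropy minimization [10] may help on particular corruptions. Whenever it changes these predictions with positive probability, it also makes errors on a corruption where matching makes none.

## 6 Analysis and Ablation Studies

**A condition on single channels determines when matching works.** On $L^2([0,1]^d)$ define

$$Kg(v)=E[g(U)\mid V=v],\qquad D(g)=\|g\|^2-\|Kg\|^2,\qquad Q(g)=\langle g,(I-K)g\rangle.$$

Then $D(g)$ is the least mean squared error in estimating $g(U)$ from $V$. The plug-in estimate $g(V)$ has mean squared error $2Q(g)$. A single channel satisfies the *sector condition* with constant $\kappa\ge1$ if

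$$|\langle h,(I-K)g\rangle|\le\kappa\sqrt{D(g)D(h)}\qquad\text{for all real }g,h\in L^2[0,1].\tag{4}$$

Our main technical result is that monotonicity alone implies this condition.

**Theorem 3 (Sector inequality).** *Every TP2 law satisfies (4) with $\kappa=6000$.*

*Proof:* See Appendix §A.

The condition is also necessary for a dimension-free guarantee, whether or not the corruption is monotone.

**Theorem 4 (Characterization).** *Fix any law of $(Z_1,Z_1')$ with $Z_1$ continuous. Let $\kappa\in[1,\infty]$ be the least constant in (4). Let $C_*\in[1,\infty]$ be the least constant for which quantile matching is $C_*$-competitive on every number of independent copies of this channel. Then*

$$\sqrt{\kappa/5}\le C_*\le12\kappa.$$

*Proof:* See Appendix §B.3.

**The constant 2 is optimal in cases (a) and (b), but fails in general.** Take one standard Gaussian channel with correlation $\rho\in[0,1)$. Let $Y=f(Z)=\mathbf 1\{Z>t\}$ and $p=P(Y=1)$. As $t\to\infty$ we have $P(\hat Z>t\mid Z>t)\to0$. Hence $\varepsilon_t(f)=(2-o(1))p$, while $\varepsilon^*\le p$. By Proposition 1, no unsupervised method has a smaller constant.

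For the general case, let the law of $(Z,Z')$ on $\{1,2,3,4\}^2$ be proportional to the TP2 matrix

$$\begin{pmatrix}1&2\delta&0&0\\ \delta&2\delta^2&2\delta^2&\delta\\ \delta&2\delta^2&2\delta^2&\delta\\ 0&0&2\delta&1\end{pmatrix}.$$

The marginals agree, so $\hat Z=Z'$. If $Y=f(Z)$ is the parity of $Z$, then for small $\delta$ the ratio $\varepsilon_t(f)/\varepsilon^*$ equals $(6\delta+4\delta^2)/(2\delta+4\delta^2)$. The best constant in Theorem 1 is therefore at least 3.

**Impulsive noise breaks the guarantee.** Let $Z$ be standard normal and $Z'=Z+\xi$, with $\xi$ an independent Bernoulli variable of mean $\delta\in(0,1)$. The matching map $T$ is an increasing bijection of $\mathbb R$ with $T(z)<z$. The intervals $[T^{j+1}(0),T^j(0))$, $j\in\mathbb Z$, partition the line. Label them by the parity of $j$, and let $f$ be this labeling. Then $f\circ T\ne f$ everywhere, so $\varepsilon_t(f)\ge1-\delta$ although $\varepsilon^*\le\delta$.

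**Gaussian or bounded dependence between channels is allowed.** Let $Z$ be a nondegenerate Gaussian vector and $Z'=aZ+b+\xi$, with a scalar $a>0$ and independent Gaussian noise of any covariance. Choose linear coordinates that diagonalize the covariances of both $Z$ and $Z'$, which requires no labels. These coordinates also diagonalize the cross-covariance, so case (a) applies there.

Alternatively, suppose the law of $(Z,Z')$ lies between $\alpha$ and $\beta$ times the product of its TP2 channel laws. Then

$$\varepsilon_t(f)\le\varepsilon_s(f)+C\,\frac\beta\alpha\,\big(\varepsilon^*+\varepsilon_s(f)\big).$$

Indeed, (3) depends only on the marginals. Theorem 1, applied to the product law with label $f(Z)$, gives $P(f(\hat Z)\ne f(Z))\le C(\beta/\alpha)\inf_gP(g(Z')\ne f(Z))$. The infimum is at most $\varepsilon^*+\varepsilon_s(f)$.

**Arbitrary dependence defeats every unsupervised method.** Let $Y$ be a fair bit. Given $Y$, draw the channels independently from $(3,0,3)/6$ in one class and from $(1,4,1)/6$ in the other. Corrupt all channels independently with one of the TP2 transition matrices

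$$\frac1{48}\begin{pmatrix}29&14&5\\14&20&14\\5&14&29\end{pmatrix},\qquad\frac1{48}\begin{pmatrix}27&18&3\\18&12&18\\3&18&27\end{pmatrix}.$$

The first sends the two class laws to $(17,14,17)/48$ and $(15,18,15)/48$. The second sends them to the same laws in the opposite order. Both targets have the same feature distribution, and their Bayes error is exponentially small in $d$. The errors of any unsupervised method on the two targets sum to one.

## 7 Related Work

Adaptation of BN statistics was introduced by Li et al. [3] and applied to common corruptions in [2, 4]. Schneider et al. [2] bound the Wasserstein error of the estimated statistics. Burns and Steinhardt [7] give the result closest to ours: BN adaptation inverts channelwise affine shifts, and they bound its one-dimensional reconstruction error under a small bounded perturbation. Jhawar and Wang [11] compute when recentering helps in a one-dimensional Gaussian mixture. These results do not compare arbitrary classifiers with the target Bayes error.

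Quantile matching is classical, and Fuchs et al. [12] apply a sorting-based version to network activations. Danda et al. [13] match geometric quantiles and relate this to paired reconstruction under identifiability assumptions. Flamary et al. [14] prove adaptation guarantees for deterministic linear transport maps. We allow noise that is neither small nor identifiable.

Our last step, which bounds the error of a label drawn from the posterior by twice the Bayes error, is the argument of Cover and Hart [15]. Related factors of two appear in restoration under a distributional constraint [16, 17], where the estimator uses the joint law of clean and corrupted data. Hązła et al. [18] study when two correlated product vectors with equal marginals fall in the same set, and bound this probability from below independently of the dimension.

Sector conditions come from the theory of nonsymmetric Dirichlet forms [19]. Our proofs also borrow a Vitali-type selection, monotone eigenvectors of monotone chains [20], Cheeger's inequality [21], and the Ramsey reduction to comparison-based algorithms [22]. To our knowledge, Theorems 1–4 are new.

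## 8 Discussion and Conclusion

We showed that a corruption need not be invertible, or even identifiable, for normalization to be near-optimal. For independent channels and monotone corruptions, the error added to any classifier is at most a constant multiple of the error that supervised retraining would leave. In the Gaussian model, no method can remove more than half of the adapted error of a classifier that is perfect on clean data.

Two limitations remain. The general constant is only known to lie between 3 and 72 000, so outside cases (a) and (b) the result is structural rather than numerical. Also, the channels of trained networks are dependent, and our theorems do not certify such networks. Section 6 shows that a guarantee for all monotone corruptions must restrict this dependence. Finding the weakest sufficient restriction is a natural next step.

## Broader Impact

These results clarify when adaptation without labels can be trusted. They are relative guarantees. A corruption may destroy the label information and still leave the normalized features looking clean, so aligned statistics alone are no evidence that a system is safe.

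---

# Supplementary Material

## A The sector inequality

### A.1 Proof sketch

We reduce to a doubly stochastic TP2 matrix and cut its index set into blocks whose lengths follow the local noise level. The blocks are short enough that $D$ controls the variation of a function inside them. They are long enough that the mass crossing several blocks decays geometrically. The first property reduces (4) to functions that are constant on blocks, and the second proves it for those functions.

### A.2 Prerequisites

A nonnegative matrix $M$ is TP2 if all its $2\times2$ minors are nonnegative. We write $M(A,B)$ for the sum of its entries in rows $A$ and columns $B$. Index intervals consist of integers.

**Lemma 1 (Elementary properties).**

*(i) Products and transposes of TP2 matrices are TP2.*

*(ii) Let $M$ be TP2, $A_1$ an initial part of an interval $A$, and $B_2$ a final part of an interval $B$. Then*
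$$M(A_1,B_2)\,M(A,B)\le M(A_1,B)\,M(A,B_2).$$

*(iii) If $M$ is TP2 and doubly stochastic, and $a,b$ are nondecreasing vectors, then $Ma$ is nondecreasing and $\langle b,Ma\rangle\le\langle b,a\rangle$.*

*Proof.* Part (i) follows from the Cauchy–Binet formula. For (ii), put $A_2=A\setminus A_1$ and $B_1=B\setminus B_2$. After expansion the claim reads $M(A_1,B_2)M(A_2,B_1)\le M(A_1,B_1)M(A_2,B_2)$, which follows by summing minors. For (iii), apply (ii) to two consecutive rows and all columns. This shows that the tail sums of the rows are nondecreasing, so $Ma$ is nondecreasing. The last claim is the rearrangement inequality, since $M$ is an average of permutation matrices. ∎

**Lemma 2 (Discretization).** *Let $(Z,Z')$ be one TP2 channel, and divide $[0,1]$ into $m$ equal cells. The matrix $K_m(v,u)=m\,P(V\in\text{cell }v,\ U\in\text{cell }u)$ is doubly stochastic and TP2.*

*Proof.* Double stochasticity holds because $U$ and $V$ are uniform. Partition $\mathbb R$ into the points $F_s^{-1}(j/m)$, $0<j<m$, and the complementary open intervals. Discard parts of probability zero. The conditional law of the cell of $U$ given $Z=z$ is constant on each part. These laws form a matrix $L$, which is TP2 because a smaller value of $Z$ never gives a larger value of $U$. Define $L'$ likewise for $Z'$. If $P$ is the TP2 table of $(Z,Z')$ over the two partitions, then $K_m^\top=mL^\top PL'$. ∎

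**Lemma 3 (Cheeger's inequality, cf. [21]).** *Let $M$ be symmetric and stochastic. Let $a\perp\mathbf 1$ be an eigenvector for its largest eigenvalue $\lambda$ on $\mathbf 1^\perp$. Then some nonempty proper set $A=\{u:a(u)\le t\}$ satisfies*
$$M(A,A^c)\le\sqrt{2(1-\lambda)}\,\min(|A|,|A^c|).$$

For a doubly stochastic $m\times m$ matrix $M$ and *cuts* $0\le s\le t\le m$, define the crossing masses

$$b_M(s,t)=M([1,s],(t,m]),\qquad\phi_M(s)=b_M(s,s).$$

Double stochasticity gives $\phi_M=\phi_{M^\top}$.

Until the final paragraph of §A.3, $K$ is a doubly stochastic TP2 matrix, and $D$ and $Q$ use the counting inner product. The matrix $S=K^\top K$ is symmetric, doubly stochastic and TP2, and

$$D(g)=\sum_{u<u'}S(u,u')\,(g(u)-g(u'))^2.$$

We abbreviate $\phi=\phi_K$ and $\psi=\phi_S$.

**Lemma 4 (Crossing masses).** *For every doubly stochastic TP2 matrix $M$ and all cuts $s\le r\le t$,*

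$$b_M(s,t)\,\phi_M(r)\le b_M(s,r)\,b_M(r,t),\tag{5}$$

$$b_M(s,t)\,(t-s)\le\phi_M(s)\,\phi_M(t).\tag{6}$$

*Moreover, $\phi\le\psi$.*

*Proof.* Use Lemma 1(ii) with $A_1=[1,s]$ and $B_2=(t,m]$. The choice $A=[1,r]$, $B=(r,m]$ gives (5). The choice $A=[1,t]$, $B=(s,m]$ gives (6), since then $M(A,B)\ge t-s$. Finally, let $a=\mathbf 1_{(s,m]}$. Lemma 1(iii) with $b=Ka$ gives $\|Ka\|^2\le\langle a,Ka\rangle$. Hence $\phi(s)=Q(a)\le D(a)=\psi(s)$. ∎

**Lemma 5 (Blocks adapted to the noise).** *There are cuts $0=s_0<\dots<s_k=m$ such that each block $(a,b]=(s_{j-1},s_j]$ satisfies*

$$\max(\psi(a),\psi(b))\le\frac{b-a}6,\tag{7}$$

$$S((a,s],(s,b])\ge\frac{\min(s-a,\,b-s)}{18}\qquad(a<s<b).\tag{8}$$

*Proof.* Go through the cuts $0,\dots,m$ in order of nondecreasing $\psi$. Keep $s$ if $|s-t|\ge6\psi(s)$ for every cut $t$ kept earlier. The cuts $0$ and $m$ are kept, because $\psi$ vanishes there. Any two distinct kept cuts satisfy $|s-t|\ge6\max(\psi(s),\psi(t))$, which gives (7).

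For (8), assume $\ell=s-a\le b-s$. The other case follows by reversing the indices. Since $s$ was rejected, some kept cut $t$ has $\psi(t)\le\psi(s)$ and $\ell\le|s-t|<6\psi(s)$. If $t\ne a$, then $6\psi(a)\le|a-t|<\ell+6\psi(s)$. So whether or not $t=a$,

$$\psi(s)>\ell/6,\qquad\psi(a)\le\psi(s)+\ell/6.\tag{9}$$

Write $J=(a,s]$ and $J'=(s,b]$, and put

$$x=S([1,a],J),\quad y=S(J,(s,m]),\quad z=S(J,J),\quad w=S([1,a],(s,m]).$$

Then $\psi(a)=x+w$, $\psi(s)=y+w$ and $x+y+z=\ell$. Total positivity gives $wz\le xy$.

Suppose $y<\ell/9$. By (9), $w>\ell/18$ and $x<5\ell/18$, so $z>11\ell/18$. Then $wz>11\ell^2/324$ and $xy<10\ell^2/324$, a contradiction. Thus $y\ge\ell/9$.

It remains to show that at least half of $y$ lands in $J'$. Let $B=(a,b]$. Lemma 1(ii) and (7) give

$$S(J,(b,m])\;S(B,(s,m])\le y\,S(B,(b,m])\le y\,\psi(b)\le y|B|/6.$$

By the symmetry of $S$,

$$S(B,(s,m])\ge S(J',(s,m])+S(J',J)=|J'|-S(J',[1,a])\ge|B|/2-\psi(a)\ge|B|/3.$$

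Hence $S(J,(b,m])\le y/2$, and $S(J,J')\ge y/2\ge\ell/18$. ∎

**Lemma 6 (Variation inside blocks).** *Let $\bar g$ replace $g$ by its average on each block. Then $\|g-\bar g\|^2\le648\,D(g)$.*

*Proof.* For a block $B$, write $K(v,B)=\sum_{u\in B}K(v,u)$ and define

$$S_B(u,u')=\sum_{v:\,K(v,B)>0}\frac{K(v,u)K(v,u')}{K(v,B)}\qquad(u,u'\in B).$$

This matrix is symmetric, stochastic, positive semidefinite and TP2. It dominates $S$ entrywise on $B$. Let $g_B$ be the restriction of $g$ to $B$. Since $\sum_BK(v,B)=1$, the Cauchy–Schwarz inequality gives $\|Kg\|^2\le\sum_B\langle g_B,S_Bg_B\rangle$. Therefore

$$D(g)\ge\sum_B\langle g_B,(I-S_B)g_B\rangle.$$

It suffices to show, for $|B|\ge2$, that the largest eigenvalue $\lambda$ of $S_B$ on $\mathbf 1^\perp$ is at most $1-1/648$. We may assume $\lambda>0$.

The nondecreasing vectors of mean zero span $\mathbf 1^\perp$. One of them, say $a$, thus has a nonzero projection onto the $\lambda$-eigenspace. By positive semidefiniteness, this projection equals $\lim_j\lambda^{-j}S_B^ja$. It is nondecreasing by Lemma 1(iii), so its sublevel sets are initial parts of $B$. Lemma 3 and (8) now give $\sqrt{2(1-\lambda)}\ge1/18$. ∎

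### A.3 Proof of Theorem 3

**Functions constant on blocks.** Let $e_j=\mathbf 1_{[1,s_j]}$. Write $\bar g=\text{const}+\sum_{j=1}^{k-1}g_je_j$, and write $\bar h$ in the same way. By (6) and (7), the $S$-mass between the two blocks adjacent to $s_j$ is at least

$$\psi(s_j)-b_S(s_{j-1},s_j)-b_S(s_j,s_{j+1})\ge\tfrac23\psi(s_j).$$

Consequently,

$$\sum_j\psi(s_j)\,g_j^2\le\tfrac32D(\bar g).\tag{10}$$

For $M\in\{K,K^\top\}$ and $i\le j$, we claim that

$$b_M(s_i,s_j)\le6^{-(j-i)}\sqrt{\phi(s_i)\phi(s_j)}.$$

This is an equality for $j=i$. For $j=i+1$ it follows from (6), (7) and $\phi\le\psi$. For larger $j$, use induction and (5) with $r=s_{j-1}$. If $\phi(r)=0$, the claim holds because $b_M(s_i,s_j)\le\phi(r)$.

The number $\langle e_i,(I-K)e_j\rangle$ equals $b_K(s_i,s_j)$ for $i\le j$, and $b_{K^\top}(s_j,s_i)$ otherwise. Constants do not contribute to the form. The matrix $(6^{-|i-j|})$ has norm at most $7/5$. With $\phi\le\psi$ and (10), we obtain

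$$|\langle\bar h,(I-K)\bar g\rangle|\le2.1\sqrt{D(\bar g)D(\bar h)}.\tag{11}$$

**Arbitrary functions.** Since $K$ is a contraction, (11) implies

$$\|(I-K)\bar g\|^2\le2Q(\bar g)\le4.2\,D(\bar g),\qquad\|(I-K^\top)\bar h\|^2\le2Q(\bar h)\le4.2\,D(\bar h).$$

Lemma 6 gives $\|g-\bar g\|\le25.5\sqrt{D(g)}$. As $\sqrt D$ is a seminorm bounded by the norm, it follows that $\sqrt{D(\bar g)}\le26.5\sqrt{D(g)}$. The same bounds hold for $h$.

Expand $\langle h,(I-K)g\rangle$ using $g=\bar g+(g-\bar g)$ and $h=\bar h+(h-\bar h)$. By these estimates and $\|I-K\|\le2$, each of the four terms is at most $2.1\cdot26.5^2\sqrt{D(g)D(h)}$ in absolute value. This proves (4) for matrices, with a constant below 6000.

**General laws.** Let $K$ again be the operator of a TP2 channel, and let $\Pi_m$ average over $m$ equal cells. The matrix of Lemma 2 represents $\Pi_mK\Pi_m$. Apply the matrix inequality to $\Pi_mg$ and $\Pi_mh$, and let $m\to\infty$. Since $\Pi_m\to I$ strongly, (4) follows. ∎

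### A.4 Extension to multivariate distributions

**Lemma 7 (Tensorization).** *If $d$ independent channels each satisfy (4) with constant $\kappa\ge1$, then $Q(g)\le6\kappa D(g)$ for all $g\in L^2([0,1]^d)$.*

*Proof.* We have $K=\prod_cK_c$, where $K_c$ acts on coordinate $c$. The operators $D_c=I-K_c^*K_c$ commute and lie between $0$ and $I$. By (4) and the Riesz representation theorem,

$$I-K_c=D_c^{1/2}M_cD_c^{1/2},$$

where $M_c$ acts on coordinate $c$ and $\|M_c\|\le\kappa$. Expanding $K=\prod_c(I-(I-K_c))$ over sets $A$ of channels gives

$$Q(g)\le\sum_{A\ne\emptyset}\kappa^{|A|}\Big\langle g,\prod_{c\in A}D_c\,g\Big\rangle=\langle g,Gg\rangle,\qquad G=\prod_c(I+\kappa D_c)-I.$$

For $x\in[0,1]$ we have $(1-x)^\kappa\le(1+\kappa x)^{-1}$. The joint spectral calculus of the $D_c$ therefore yields

$$I-K^*K\ \ge\ I-(I+G)^{-1/\kappa}\ \ge\ (1-2^{-1/\kappa})\min(G,1)\ \ge\ \frac{\min(G,1)}{2\kappa}.$$

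The last two steps use the concavity of $t\mapsto1-(1+t)^{-1/\kappa}$ and of $t\mapsto1-2^{-t}$.

Split $g=g_0+g_1$ along the spectral subspaces $G\le1$ and $G>1$. The form $Q$ is nonnegative, so $\sqrt Q$ is a seminorm. Thus

$$Q(g)\le\Big(\sqrt{\langle g_0,Gg_0\rangle}+\sqrt2\,\|g_1\|\Big)^2\le3\langle g,\min(G,1)g\rangle\le6\kappa D(g).\qquad∎$$

## B From the sector inequality to classification error

### B.1 Proof of Theorem 1 and Corollary 1

Let $\eta_y(u)=P(Y=y\mid U=u)$. Then $P(Y=y\mid V)=K\eta_y(V)$. The variables $V$ and $Z'$ carry the same information about $Y$, so

$$\varepsilon^*=1-E\max_yK\eta_y(V).$$

Suppose that $Q(\eta_y)\le A\,D(\eta_y)$ for all $y$, where $A\ge1$. Draw $\hat Y$ from $(\eta_y(V))_y$ with fresh randomness. Since $U$ and $V$ are both uniform on $[0,1]^d$, the pair $(V,\hat Y)$ has the law of $(U,Y)$. Hence

$$\begin{aligned}\mathrm{TV}((V,Y),(U,Y))&\le P(\hat Y\ne Y)=\Big(1-\sum_y\|\eta_y\|^2\Big)+\sum_yQ(\eta_y)\\&\le A\Big(1-\sum_y\|K\eta_y\|^2\Big)\\&\le A\,E\Big[1-\max_y(K\eta_y(V))^2\Big]\le2A\varepsilon^*.\end{aligned}\tag{12}$$

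Applying $F_{s,c}^{-1}$ to each coordinate cannot increase the distance. By Theorem 3 and Lemma 7, we may take $A=36\,000$. It remains to show that $A=1$ works in cases (a) and (b).

**Case (a).** In standard normal coordinates, $K_c$ is the Mehler operator. It is self-adjoint, with Hermite eigenfunctions and eigenvalues $\rho_c^j\in[0,1]$, where $\rho_c$ is the correlation. Thus $K^*K=K^2\le K$, which means $Q\le D$.

**Case (b).** Average $\eta_y$ over a product grid to get an array $\eta$, and replace each $K_c$ by its matrix from Lemma 2. By Lemma 1(iii) and positivity, each factor preserves the direction of monotonicity in every coordinate. Put $g=K_1\cdots K_d\eta$. Applying Lemma 1(iii) along one coordinate at a time gives

$$\|g\|^2=\langle g,K_1\cdots K_d\eta\rangle\le\langle g,K_2\cdots K_d\eta\rangle\le\dots\le\langle g,\eta\rangle.$$

Refining the grid gives $Q(\eta_y)\le D(\eta_y)$. This proves Theorem 1.

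**Corollary 1.** Appending $n-1$ independent uniform vectors to both pairs in (12) leaves the distance unchanged. The randomized ranks of a corrupted batch are those of its vectors $V$, and the ranks of a clean batch are those of its vectors $U$. So the network applies the same rule to two inputs whose joint laws with $Y$ differ by at most $C\varepsilon^*$. In case (a), the standardized batches are those of $\Phi^{-1}(V)$ and $\Phi^{-1}(U)$, with $\Phi$ the normal distribution function, and the same argument applies. ∎

### B.2 Proof of Theorem 2

Let $R=(R_1,\dots,R_d)$ be the ranks of the first sample, which do not depend on $\tau$. Let $r_n$ be the Bayes error of predicting its label $Y$ from $R$.

**Upper bound.** Given $V_c$, the variable $R_c-1$ is binomial with parameters $n-1$ and $V_c$, and the binomial kernel is TP2. As in Lemma 2, every interval table of $Z_c$ against $m$ equal cells of $V_c$ is TP2. Multiply it by the binomial kernel evaluated at the cell midpoints, and let $m\to\infty$. This shows that $(Z_c,R_c)$ is TP2.

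These pairs are independent across channels, and rank matching is quantile matching for the corruption $R$. Theorem 1 gives $\varepsilon_t(f)\le\varepsilon_s(f)+Cr_n$.

**Lower bound.** We show that $\varepsilon_n^*\ge r_n$. The relative order of the other $n-1$ samples in each channel is independent of $(R,Y)$. Hence every rule based on the full rank matrix has error at least $r_n$.

Fix a method $\mathcal A$, an integer $m\ge n$ and $\delta>0$. For an array $t\in\mathbb N^{n\times d}$ with distinct entries in each column, let $\pi(t)$ be the law of $\mathcal A(t+W)$, where $W$ is uniform on $[0,1)^{n\times d}$. Partition the label simplex into finitely many sets of TV-diameter at most $\delta$. Color each $d$-tuple of $n$-element subsets of $\mathbb N$ by recording the set containing $\pi(t)$ for each of its $(n!)^d$ arrangements $t$.

The product Ramsey theorem [23] states that any finite coloring of such tuples is constant on all tuples drawn from suitable $m$-element sets $H_1,\dots,H_d$. On arrays with columns from these sets, $\pi(t)$ is therefore within $\delta$ of a function of the rank matrix.

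Write $H_c=\{t_{c,1}<\dots<t_{c,m}\}$ and define the strictly increasing map

$$\tau_c(v)=t_{c,j}+mv-j+1\qquad\text{for }v\in[(j-1)/m,\,j/m).$$

The observed batch is $t+W$, where $t$ is determined by the cells of the samples, and $W$ is uniform and independent of these cells.

Replace $Y$ by a label drawn from its conditional law given the cells of the first sample. This changes the error of any rule by at most

$$\gamma_m=\sum_y\big\|K\eta_y-\Pi_m^{\otimes d}K\eta_y\big\|_1,$$

which tends to zero as $m\to\infty$. After the replacement, $W$ is independent of the cells and the label jointly. Except with probability at most $dn^2/m$, no two samples share a cell in any channel, and $t$ then has the rank matrix of the batch.

The error of $\mathcal A$ under $\tau$ is thus at least $r_n-\delta-dn^2/m-2\gamma_m$. Let $m\to\infty$ and $\delta\to0$. ∎

### B.3 Proof of Theorem 4

The upper bound follows from Lemma 7 and (12). For the lower bound, assume $C_*<\infty$. Since $Z_1$ is continuous, every function of $U$ defines a task.

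**From classifiers to functions.** Let $g\in L^2([0,1]^d)$ have mean zero and norm one. On $j$ independent groups of $d$ channels, take $\operatorname{sign}\sum_ig(U^{(i)})$ as both label and classifier. Compare it with the target classifier $\operatorname{sign}\sum_iKg(V^{(i)})$, or with a constant if $Kg=0$.

Two centered jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$. By the central limit theorem, letting $j\to\infty$ in (1) gives

$$\arccos\langle g,Kg\rangle\le C_*\arccos\|Kg\|.$$

On $[0,\pi]$, the function $\theta\mapsto\sin(\theta/2)$ is increasing and concave and vanishes at zero. Using $1-\cos\theta=2\sin^2(\theta/2)$, we get $Q(g)\le C_*^2(1-\|Kg\|)\le C_*^2D(g)$. Adding constants changes neither form, so $Q\le C_*^2D$ in every dimension. Taking real and imaginary parts extends this to complex functions, with $Q(g)=\operatorname{Re}\langle g,(I-K)g\rangle$.

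**Amplifying the antisymmetric part.** Let $a=g+ih$ be a complex function of one channel with $\|a\|=1$, and put $\zeta=\langle a,Ka\rangle$. The inequality for $a^{\otimes d}$ gives

$$1-\operatorname{Re}\zeta^d\le C_*^2\big(1-\|Ka\|^{2d}\big)\le C_*^2\,d\,D(a).$$

If $\operatorname{Im}\zeta\ne0$, let $\theta=|\arg\zeta|\in(0,\pi)$ and $d=\lceil\pi/(2\theta)\rceil$. Then $\operatorname{Re}\zeta^d\le0$ and $d\le\pi/\theta$. It follows that $|\operatorname{Im}\zeta|\le\theta\le\pi C_*^2D(a)$. By homogeneity, all real $g,h$ satisfy

$$|\langle h,Kg\rangle-\langle g,Kh\rangle|\le\pi C_*^2\,(D(g)+D(h)).$$

Replace $(g,h)$ by $(tg,h/t)$ and optimize over $t>0$. This bounds the antisymmetric part of $\langle h,(I-K)g\rangle$ by $\pi C_*^2\sqrt{D(g)D(h)}$. The symmetric part is bounded by $\sqrt{Q(g)Q(h)}\le C_*^2\sqrt{D(g)D(h)}$. Therefore $\kappa\le(1+\pi)C_*^2\le5C_*^2$. ∎
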